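# Identification Invariance of the Latent Projection in Causal Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification methods usually describe hidden confounding by bidirected edges. This description, the latent projection, records which pairs of variables are confounded but not whether one hidden cause acts on three or more variables. It is known to preserve identifiability in settings that have a complete identification algorithm. No such algorithm is known for general causal data fusion. We show that in this setting the answer depends on the type of the input distributions. For arbitrary margins of observational and experimental distributions, identifiability depends only on the latent projection. For conditional input distributions this is false: we give two graphs on eight variables with the same latent projection such that a causal effect is identifiable in one, while even its sign is undetermined in the other. Point identification here comes from an inequality constraint. More generally, we characterize exactly when one collection of hidden variables can replace another, for both types of inputs. We also obtain a necessary and sufficient condition for pruning with unconditional inputs.

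## 1. Introduction

Causal data fusion asks whether a causal effect is determined by a causal graph and a collection of observational and experimental distributions (Bareinboim and Pearl, 2016). In the general problem, each data source may measure, intervene on and condition on its own sets of variables (Tikka et al., 2021). Complete algorithms exist when each source covers all variables (Lee et al., 2019; Kivva et al., 2022) or an ancestral set of them (Lee and Shpitser, 2020). For arbitrary margins there are sound methods (Lee and Bareinboim, 2020; Tikka et al., 2021), but do-calculus (Pearl, 1995) is incomplete (Kivva et al., 2026).

Without a complete algorithm, each simplification of the graph needs its own justification. Tabell et al. (2026) call an operation *identification invariant* if it preserves both identifiability and non-identifiability. They study this property for pruning and clustering, extending single-source results of Tikka and Karvanen (2018) and Tikka et al. (2023). Their hidden variables may have any number of children. One of their pruning conditions asks for a single hidden parent of a whole set of treatments, which is more than confounding between each pair. This raises a basic question: can the difference between joint and pairwise confounding ever change what is identifiable?

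The latent projection (Verma, 1993) discards exactly this difference. For a single observational source nothing is lost (Richardson et al., 2023), because a complete algorithm uses only the projection. Graphs with the same projection also imply the same equality constraints (Evans, 2018). They can imply different inequality constraints (Fritz, 2012; Steudel and Ay, 2015), which led Evans (2016) to introduce marginalized DAGs (mDAGs) with hyperedges. Distinct mDAGs can be told apart by experiments (Ansanelli et al., 2024). These results on inequalities concern which data a graph can generate. To our knowledge, it has been open whether hyperedges matter for identifiability over all positive models of a graph. Current work uses two conventions. Kivva et al. (2026) give every hidden confounder exactly two children, whereas Karvanen (2026) allows all models with a given projection.

We answer the question for both unconditional and conditional inputs.

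1. For inputs of the form $p(\mathbf a\mid \mathrm{do}(\mathbf b))$, with any pattern of overlap, the latent projection is identification invariant (Theorem 3). The two conventions therefore agree on the universal identifiability problem of Kivva et al. (2026).
2. For conditional inputs it is not identification invariant, even when all inputs are observational (Theorem 6). The two conventions then define different problems.
3. Two collections of hidden variables are interchangeable in every graph for unconditional inputs exactly when they confound the same pairs. For general inputs they are interchangeable exactly when they confound the same sets (Theorem 8).

Section 2 fixes the setting. Sections 3 and 4 treat unconditional and conditional inputs. Section 5 derives an exact pruning criterion, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Notations and Definitions

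A *causal graph* $\mathcal G$ is a directed acyclic graph on $\mathbf V\cup\mathbf U$ in which the hidden variables $\mathbf U$ have no parents. Each member of $\mathbf V$ has a dedicated error term in $\mathbf U$, and the other members of $\mathbf U$ may have any number of children. In a *model* for $\mathcal G$, the members of $\mathbf U$ are independent and each member of $\mathbf V$ is a function of its parents. A function may ignore some of its arguments.

The members of $\mathbf V$ have finite state spaces of arbitrary size. The *mechanism* of a variable is its conditional distribution given its parents other than its error term. A model is *positive* if $p(\mathbf v)>0$ for all $\mathbf v$. Its submodels under interventions are then positive too. We write $\mathcal G-\mathbf B$ for the graph with the vertices $\mathbf B$ deleted.

The data are a set of *inputs* $\mathcal I=\{p(\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf c_i)\}_{i=1}^n$, where $\mathbf A_i,\mathbf B_i,\mathbf C_i$ are disjoint subsets of $\mathbf V$. Each input is known at all values of its arguments. We call $\mathcal I$ *unconditional* if every $\mathbf C_i$ is empty. A *query* is a distribution $p(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf c)$, where $\mathbf X$ and $\mathbf C$ may be empty.

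**Definition 1 (Identifiability).** A query is *identifiable* from $(\mathcal G,\mathcal I)$ if any two positive models for $\mathcal G$ that have the same state spaces and agree on $\mathcal I$ also agree on the query. An operation $(\mathcal G,\mathcal I)\to(\mathcal G',\mathcal I')$ is *identification invariant* for the query if the query is identifiable from both pairs or from neither.

**Definition 2 (Latent projection).** The *latent projection* of $\mathcal G$ on $\mathbf W\subseteq\mathbf V$ is the mixed graph on $\mathbf W$ with

- an edge $V\to W$ if $\mathcal G$ has a directed path from $V$ to $W$ with no interior vertex in $\mathbf W$, and
- an edge $V\leftrightarrow W$ if $\mathcal G$ has a path $V\leftarrow\cdots\leftarrow O\to\cdots\to W$ with no interior vertex in $\mathbf W$.

Such a path *witnesses* the edge, and $O$ is its *top*. The *semi-Markovian graph* of the projection replaces each bidirected edge by a separate hidden variable with two children.

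Fix $\mathbf W$, and for $\mathbf T\subseteq\mathbf W$ let $Q[\mathbf T]=p(\mathbf t\mid\mathrm{do}(\mathbf w\setminus\mathbf t))$. The *c-components* of $\mathbf T$ are its connected components under the bidirected edges within $\mathbf T$. We use three standard facts, where all graphical terms refer to the projection on $\mathbf W$. The last two are due to Tian and Pearl (2002).

- **(F1)** After the equations of $\mathbf V\setminus\mathbf W$ are substituted, each member of $\mathbf W$ is a function of its parents and of members of $\mathbf U$. Two of these functions share a member of $\mathbf U$ only if their variables are joined by a bidirected edge.
- **(F2)** If $V\in\mathbf T$ has no child in $\mathbf T$, then $\sum_vQ[\mathbf T]=Q[\mathbf T\setminus V]$.
- **(F3)** $Q[\mathbf T]$ is the product of $Q[\mathbf D]$ over the c-components $\mathbf D$ of $\mathbf T$. In positive models, $Q[\mathbf T]$ determines each of these factors.

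## 3. Preprocessing by Latent Projection

Our first result states that, for unconditional inputs, the projection on the variables that occur in the problem contains everything relevant to identifiability. The query may be conditional. The results of this section are proved in Appendix A.

**Theorem 3 (Invariance of the projection).** *Let $\mathcal G_1$ and $\mathcal G_2$ be causal graphs with the same latent projection on a common set of variables $\mathbf W$. Let $\mathcal I$ be unconditional, and let $\mathcal I$ and the query involve only members of $\mathbf W$. Then the query is identifiable from $(\mathcal G_1,\mathcal I)$ if and only if it is identifiable from $(\mathcal G_2,\mathcal I)$.*

The theorem also covers a conditional input $p(\mathbf a\mid\mathrm{do}(\mathbf b),\mathbf c)$ that can be replaced by an unconditional one. This is possible if $p(\mathbf c\mid\mathrm{do}(\mathbf b))$ is also an input, or if rule 2 of do-calculus turns the input into $p(\mathbf a\mid\mathrm{do}(\mathbf b,\mathbf c))$.

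The two graphs need not generate the same distributions, so a pair of models showing non-identifiability cannot simply be copied from one to the other. We construct a new pair instead. Call a model for a semi-Markovian graph *regular* if all its mechanisms are strictly positive and each hidden variable with two children is a finite vector of independent fair signs.

**Theorem 4 (Transfer of model pairs).** *Let $\mathcal M_1,\mathcal M_2$ be positive models for $\mathcal G$ with the same state spaces, and let $\mathcal H$ be the semi-Markovian graph of the projection of $\mathcal G$ on $\mathbf W$. There are regular models $\mathcal M_1',\mathcal M_2'$ for $\mathcal H$, with the same state spaces and the same numbers of hidden signs, such that for all disjoint $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf W$:*

*(a) if $\mathcal M_1,\mathcal M_2$ agree on $p(\mathbf a\mid\mathrm{do}(\mathbf b))$, then so do $\mathcal M_1',\mathcal M_2'$;*

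*(b) if $\mathcal M_1,\mathcal M_2$ disagree on $p(\mathbf a\mid\mathrm{do}(\mathbf b),\mathbf c)$, then so do $\mathcal M_1',\mathcal M_2'$.*

The construction has three steps. First, pairwise hidden variables reproduce any model exactly if mechanisms may take negative values. This step is related to signed hidden-variable models (Abramsky and Brandenburger, 2011) and to the perturbation argument of Evans (2018). Second, we scale the signed mechanisms down, put most of the probability on a new blank value, and add noise to make everything positive.

The noise acts as a stochastic intervention, and it can expose effects on which the two models disagree. Tabell et al. (2026) meet the same obstacle for clustering and avoid it by placing conditions on the inputs. Our third step removes it. We show that each such effect of noise at a measured variable comes with a hedge. A variant of the parity construction of Shpitser and Pearl (2006) on this hedge then cancels the effect exactly.

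## 4. Conditional Input Distributions

Conditional inputs can form cycles in which each unknown margin is computed from the previous one. Evans (2015) solves such cycles as stationary distributions of Markov chains. If a cycle passes through independent variables, the resulting equation is nonlinear and may have several solutions. We show that the structure of the hidden variables can decide whether it does. The results of this section are proved in Appendix B.

### 4.1 Identification by an Inequality Constraint

Let $D(q\,\|\,p)$ denote relative entropy. We need a known entropic form of the inequality of Finner (1992). See Gavinsky et al. (2015) for this form, and Renou et al. (2019) for the use of the inequality in networks of hidden causes.

**Lemma 5.** *Let $p$ be the distribution of a positive model and let $\mathbf S=\{S_1,\dots,S_k\}\subseteq\mathbf V$. Suppose that no member of $\mathbf U$ is an ancestor of more than $r$ members of $\mathbf S$. Then every positive distribution $q$ of $\mathbf S$ satisfies*
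$$\sum_{i=1}^kD\big(q(s_i)\,\|\,p(s_i)\big)\le r\,D\big(q(\mathbf s)\,\|\,p(\mathbf s)\big).$$

Consider eight variables with the directed edges
$$S_1\to R_1\leftarrow Z_1,\qquad S_2\to R_2\leftarrow Z_2,\qquad S_1\to X\to Y,\qquad S_1\to Y .$$
We add hidden variables in two ways.

| Graph | Sets of children of the hidden confounders |
|---|---|
| $\mathcal G_{\rm pair}$ | $\{S_1,Z_1\},\ \{S_1,Z_2\},\ \{S_2,Z_1\},\ \{S_2,Z_2\},\ \{Z_1,Z_2\}$ |
| $\mathcal G_{\rm triple}$ | $\{S_1,Z_1,Z_2\},\ \{S_2,Z_1,Z_2\}$ |

The two graphs have the same latent projection, and $\mathcal G_{\rm pair}$ is its semi-Markovian graph. The inputs are
$$\mathcal I^*=\{p(z_1,z_2\mid s_1,s_2),\ p(r_1\mid z_1),\ p(r_2\mid z_2),\ p(s_1\mid r_1),\ p(s_2\mid r_2),\ p(x,y\mid s_1)\}.$$
They define a map $\Psi(q_1,q_2)=(q_1',q_2')$ on pairs of distributions of $S_1$ and $S_2$:
$$q_j'(s_j)=\sum_{r_j,z_j,s_1',s_2'}p(s_j\mid r_j)\,p(r_j\mid z_j)\,p(z_j\mid s_1',s_2')\,q_1(s_1')\,q_2(s_2').$$
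In both graphs $S_1$ and $S_2$ are independent, so the true margins are a fixed point of $\Psi$.

**Theorem 6 (Non-invariance of the projection).**

*(a) The effect $p(y\mid\mathrm{do}(x))$ is identifiable from $(\mathcal G_{\rm pair},\mathcal I^*)$. If $(q_1^{(m)},q_2^{(m)})$ is the $m$th iterate of $\Psi$ from the uniform distributions, then*
$$p(y\mid\mathrm{do}(x))=\lim_{m\to\infty}\sum_{s_1}p(y\mid x,s_1)\,q_1^{(m)}(s_1).$$

*(b) The effect is not identifiable from $(\mathcal G_{\rm triple},\mathcal I^*)$. There are two positive models that agree on $\mathcal I^*$ and have average treatment effects of opposite signs.*

Part (a) holds for every positive model, with no assumption on the strength of the dependencies. By part (b), it cannot be derived by any argument that is valid in all models with the given projection. Such arguments include do-calculus, the linear-algebraic step by which Kivva et al. (2026) go beyond do-calculus, and every other consequence of positivity and the equality constraints of the projection. No calculus built from them is complete for semi-Markovian graphs with conditional inputs.

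### 4.2 Splitting and Merging Hidden Variables

**Definition 7 (Confounding structure).** A *confounding structure* on $\mathbf W$ is a family $\mathcal K$ of subsets of $\mathbf W$, each with at least two members. It *covers* a set if that set is contained in a member of $\mathcal K$. For a causal graph $\mathcal G$ with $\mathbf W\subseteq\mathbf V$, the graph $\mathcal G+\mathcal K$ has one additional hidden variable with children $\mathbf K$ for each $\mathbf K\in\mathcal K$.

**Theorem 8 (Interchangeable confounding structures).** *Let $\mathcal K$ and $\mathcal L$ be confounding structures on $\mathbf W$, and consider the operation $(\mathcal G+\mathcal K,\mathcal I)\to(\mathcal G+\mathcal L,\mathcal I)$.*

*(a) It is identification invariant for every $\mathcal G$, every unconditional $\mathcal I$ and every query if and only if $\mathcal K$ and $\mathcal L$ cover the same pairs.*

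*(b) It is identification invariant for every $\mathcal G$, every $\mathcal I$ and every query if and only if $\mathcal K$ and $\mathcal L$ cover the same sets of two or more variables.*

*If $\mathcal K$ covers such a set and $\mathcal L$ does not, there are a graph $\mathcal G$, observational inputs and single variables $X,Y$ for which $p(y\mid\mathrm{do}(x))$ is identifiable in $\mathcal G+\mathcal L$ but not in $\mathcal G+\mathcal K$.*

The covered pairs are the bidirected edges of the projection, and the covered sets are the hyperedges of the mDAG. Each of the two representations is thus the exact summary of hidden confounding for one type of inputs.

No summary of bounded order suffices for conditional inputs. For any $k\ge2$, let $\mathcal K$ consist of one set of $k+1$ variables and let $\mathcal L$ consist of its subsets of size $k$. These structures cover the same sets of size at most $k$, but they are not interchangeable.

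## 5. An Exact Criterion for Pruning

Let $\mathbf Z\subset\mathbf V$ and $\mathbf W=\mathbf V\setminus\mathbf Z$, and suppose that no input intervenes or conditions on a member of $\mathbf Z$. *Pruning* $\mathbf Z$ replaces $(\mathcal G,\mathcal I)$ by $(\mathcal G-\mathbf Z,\mathcal I[\mathbf W])$, where $\mathcal I[\mathbf W]$ is obtained by summing $\mathbf Z$ out of each input (Tabell et al., 2026). The next result is proved in Appendix C.

**Theorem 9 (Pruning).** *The following are equivalent.*

*(i) Pruning $\mathbf Z$ is identification invariant for every query on $\mathbf W$ and every unconditional $\mathcal I$ with no intervention on a member of $\mathbf Z$.*

*(ii) $\mathcal G$ and $\mathcal G-\mathbf Z$ have the same latent projection on $\mathbf W$.*

Condition (ii) can be checked in polynomial time. Tikka and Karvanen (2018) use it as part of a sufficient condition for a single observational source. It holds for the non-ancestors of the responses, and for a set that is attached to the rest of the graph through one variable. Where Tabell et al. (2026) ask for a single hidden parent of a set of variables, it asks only for pairwise confounding.

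## 6. Demonstrations

**Unmeasured variables.** In the infant mortality example of Tabell et al. (2026), social and cultural factors $F$ and ethnicity $Q$ occur in neither input, but both remain after pruning. In their graph for the effect of tobacco price $R$ on pre-term birth, $F$ is a parent of $R$, education $E$ and maternal age $M$, and $Q$ is a parent of $F$, $E$ and $M$. Both inputs are unconditional. By Theorem 3, $F$ and $Q$ may be replaced by three bidirected edges among $R$, $E$ and $M$.

**Retained children that are not treatments.** Take the graph with edges $Z\to W\to X\to Y$, $Z\to X$ and $W\leftrightarrow Y$, and the input $p(w,x,y)$. Pruning $Z$ removes $W\leftrightarrow X$ from the projection, so condition (ii) fails. Before pruning, $\{W,X,Y\}$ and $\{Y\}$ form a hedge, and $p(y\mid\mathrm{do}(x))$ is not identifiable. After pruning, adjustment for $W$ identifies it. The set $\{Z\}$ nevertheless meets the stated conditions of Theorem 8 of Tabell et al. (2026). The confounding condition of that theorem therefore needs to cover all retained children of the pruned set, including those that are not treatments.

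**Pruning with conditional inputs.** Apply the construction in the proof of Theorem 8(b) to three variables, with $\mathcal L$ consisting of their three pairs. Add to $\mathbf V$ a common parent of the three that occurs in no input. It can play the part of the hidden variable in that proof, whose distribution is positive. Pruning it preserves the projection but makes a non-identifiable effect identifiable. Hence Theorem 9 does not extend to conditional inputs.

## 7. Conclusion

We have determined how much of the hidden structure matters for causal data fusion. With unconditional inputs, bidirected edges suffice, and a search for a complete algorithm may be restricted to semi-Markovian graphs. With conditional inputs, hyperedges of every size can matter. Reading bidirected edges as independent pairwise causes is then a substantive assumption, which can turn an undetermined effect into an identified one.

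Our results concern finite state spaces of unrestricted size. The transfer construction enlarges the state spaces, so Theorem 3 makes no claim for prescribed cardinalities or continuous variables. The necessity statements in Theorem 8 range over all surrounding graphs, and two particular graphs with different hyperedges may still have the same identifiable effects. It remains open which patterns of conditional inputs preserve the invariance, and in particular whether a single conditional input can break it.

## Appendix A. Proofs for Section 3

In this appendix, vertices are lower case letters, sets are plain capitals, and $x_v\in\mathcal X_v$ is a value of $v$. Unless stated otherwise, parents and children are those within $W$ in $\mathcal H$. The index $d\in\{1,2\}$ refers to the model.

### A.1 Matching Moments with Pairwise Hidden Variables

**Lemma 10.** *Let $\Gamma$ be an undirected graph on $W$. For $v\in W$, let $J_v=(J_v(i))_{i\in I_v}$ be a finite family of bounded random variables. Suppose that $(J_v)_{v\in T}$ and $(J_v)_{v\in T'}$ are independent whenever $T$ and $T'$ are disjoint and no edge joins them. Then there are independent fair signs attached to the edges of $\Gamma$, and real functions $F_v(i)$ of the signs on the edges at $v$, such that*
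$$\mathbb E\prod_{v\in T}F_v(i_v)=\mathbb E\prod_{v\in T}J_v(i_v)\qquad\text{for all }T\subseteq W\text{ and all }i_T .$$
*The number of signs on each edge is finite and depends only on $\Gamma$ and the sets $I_v$.*

**Proof.** Denote the right side by $m_T(i_T)$. For connected sets $K$, define numbers $\kappa_K(i_K)$ recursively by requiring
$$m_T(i_T)=\sum_{\pi}\prod_{K\in\pi}\kappa_K(i_K)\tag{1}$$
for connected $T$, where $\pi$ ranges over the partitions of $T$ into connected sets. Both sides of (1) factorize over the connected components of $T$, so (1) holds for all $T$.

Fix a spanning tree and a root for each connected $K$. For each $j\in\prod_{v\in K}I_v$, put a new fair sign on every edge of this tree. For $v\in K$, let $\chi_{K,j,v}$ be the product of these signs over the tree edges at $v$, multiplied by $\kappa_K(j)$ if $v$ is the root. Define
$$F_v(i)=\sum_{K\ni v}\ \sum_{j:\,j_v=i}\chi_{K,j,v}.$$
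In a term of the expansion of $\prod_{v\in T}F_v(i_v)$, each vertex selects a pair $(K,j)$. If a pair is selected by a nonempty proper subset of $K$, some sign on its tree occurs exactly once, and the term has mean zero. The remaining terms are exactly those on the right side of (1). ∎

We apply the lemma to the bidirected edges of the projection, with $I_v=\mathcal X_v\times\mathcal X_{\mathrm{pa}(v)}$. Let $J_v(x_v,x_{\mathrm{pa}(v)})$ indicate that the function of $v$ in (F1), in the model $\mathcal M_d$, returns $x_v$ when its parents equal $x_{\mathrm{pa}(v)}$. The independence hypothesis follows from (F1). We obtain functions $F_v^d$ with
$$\mathbb E\prod_{v\in T}F^d_v(x_v,x_{\mathrm{pa}(v)})=Q_d[T](x).\tag{2}$$

### A.2 Cancelling the Effects of Noise

A *weighting* consists of a regular model for $\mathcal H$, with variables $\sigma_v$, together with weights $\alpha_v\in\mathbb R$ and $\beta_v>0$. Both weights are functions of $\sigma_v$, $\sigma_{\mathrm{pa}(v)}$ and the hidden signs at $v$. A variable $\sigma_v$ may be constant. For $B\subseteq W$ and $A,T,N\subseteq W\setminus B$, define
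$$w_{T,N}(\sigma_A\mid\sigma_B)=p(\sigma_A\mid\mathrm{do}(\sigma_B))\;\mathbb E\Big[\prod_{v\in T}\alpha_v\prod_{v\in N}\beta_v\ \Big|\ \mathrm{do}(\sigma_B),\sigma_A\Big].$$
The weighting is *nondegenerate* if $w_{T,\emptyset}(\sigma_A\mid\sigma_B)\neq0$ for all such $A,B,T$ and all values.

The *product* of several weightings runs their models independently and multiplies their weights. Its functions $w_{T,N}$ are the products of those of the factors.

Fix disjoint $A,B\subseteq W$, and let $O=W\setminus(A\cup B)$ be the omitted variables. For $S\subseteq A$, put
$$q_d(S)=p_d(x_S\mid\mathrm{do}(x_B,x_{A\setminus S})),$$
regarded as a function of $(x_A,x_B)$. A *pattern* is a pair $(T,N)$ of disjoint subsets of $W\setminus B$. In the construction below, $T$ will follow the original model and $N$ will produce noise.

- A pattern is *closed* if $\mathrm{pa}(T)\subseteq T\cup N\cup B$ and every member of $T\cap O$ has a child in $T$.
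- A closed pattern is *harmful* if $N\cap O$ contains a parent of $T$, or if $q_1(T\cap A)\ne q_2(T\cap A)$.

**Lemma 11.** *Suppose that $q_1(A)=q_2(A)$ and that $(T,N)$ is harmful. Then there is a nondegenerate weighting with $w_{T,N}(\sigma_A\mid\sigma_B)=0$ for all $\sigma_A,\sigma_B$.*

**Proof.** We construct a nonempty set $R\subseteq T$, a vertex $z\in N$, a regular model, and signs $s_v$ for $v\in R\cup\{z\}$. Each $s_v$ is a function of the arguments allowed for the weights of $v$. The construction will have the following property.

> (∗) The variable $\sigma_B$ is constant. The signs $(s_r)_{r\in R}$ are independent and fair, and $s_z=\eta\prod_{r\in R}s_r$ for a sign $\eta$ with mean $\rho>0$. Moreover, $(s_r)_{r\in R}$, $\eta$ and $\sigma_A$ are mutually independent.

*Case 1: some $z\in N\cap O$ has a child $r\in T$.* Let $\sigma_z$ be a fair sign and let all other variables be constant. Take $R=\{r\}$ and $s_r=s_z=\sigma_z$. Then (∗) holds with $\eta=1$.

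*Case 2: there is no such $z$.* Then every parent of $T$ in $O$ belongs to $T$, and $S=T\cap A$ satisfies $q_1(S)\neq q_2(S)$.

*Finding a hedge.* Let $\mathcal P$ be the projection of $\mathcal H-B$ on $A$, which is also the projection of $\mathcal G-B$ on $A$. Applied to the submodels with $B$ fixed, (F2) and (F3) hold for $q_d$ and $\mathcal P$. By (F3), some c-component $D$ of $S$ has $q_1(D)\ne q_2(D)$.

Choose a minimal set $K$ with $D\subseteq K\subseteq A$ and $q_1(K)=q_2(K)$. By minimality and (F3), $K$ has a single c-component. Let $R$ be the nonempty set of members of $K$ that have no $\mathcal P$-child in $K$. By minimality and (F2), $R\subseteq D$. Since $K$ has a single c-component and strictly contains the c-component $D$ of $S$, it is not a subset of $S$.

For each $v\in K\setminus R$, choose a $\mathcal P$-child $v^+\in K$. Starting in $K\setminus S$ and following these children, we eventually reach $R\subseteq S$. Hence there is $z\in K\setminus S$ with $z^+\in S$. Take a path in $\mathcal H-B$ that witnesses $z\to z^+$. Its interior lies in $O$, and going backwards from $z^+$ shows that the interior lies in $T$. Thus $z\in\mathrm{pa}(T)\setminus(T\cup B)$, and closedness gives $z\in N$.

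*Constructing the model.* Choose a spanning tree of bidirected edges of $\mathcal P$ on $K$. Fix a witnessing path in $\mathcal H-B$ for each tree edge and each edge $v\to v^+$. A *noise sign* is a new independent sign with mean $1/2$.

- The top of each tree path receives a new fair sign as a coordinate and sends it along both sides of the path.
- Each $v\in K\setminus R$ has a single sign $\sigma_v$, which it sends along its path to $v^+$.
- An interior vertex that is not the top has a coordinate for that path, equal to the sign it receives times a noise sign. It passes this coordinate on.

For $v\in K$, let $\pi_v$ be the product of all signs that arrive at $v$. Let $\sigma_z$ be a new fair sign. For the other $v\in K\setminus R$, let $\sigma_v$ be $\pi_v$ times a noise sign. All remaining variables are constant. Every coordinate is a new fair sign or has its own noise sign, so the model is regular.

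Put $s_r=\pi_r$ for $r\in R$, and $s_z=\pi_z\sigma_z$. In the product $\prod_{v\in K}\pi_v\prod_{v\in K\setminus R}\sigma_v$, every tree sign and every $\sigma_v$ occurs twice. The product therefore equals the product of the noise signs on the paths. For $v\notin R\cup\{z\}$, the factor $\pi_v\sigma_v$ is the noise sign of $v$. It follows that $\eta=s_z\prod_{r\in R}s_r$ is the product of all noise signs, which has positive mean.

Now condition on all noise signs and on $\sigma_z$. Let $\lambda_v$ be the product of the fair signs of the tree edges at $v$. The map from the tree signs to $(\lambda_v)_{v\in K\setminus\{z\}}$ is a bijection, as one sees by rooting the tree at $z$ and solving from the leaves. For $v\neq z$, the sign $\sigma_v$ (or $s_v$, if $v\in R$) equals $\lambda_v$ times fixed signs times $\prod_{u:\,u^+=v}\sigma_u$. In a topological order this is a triangular bijection, so these signs are conditionally independent and fair. Since $\sigma_A$ consists of $(\sigma_v)_{v\in K\setminus R}$, property (∗) follows.

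*Choosing the weights.* In both cases, set
$$\alpha_r=\gamma+s_r\quad(r\in R),\qquad\beta_z=1-\gamma^{|R|}s_z/\rho,$$
and let all other weights be one. For small $\gamma>0$ we have $\beta_z>0$. By (∗),
$$\mathbb E\Big[\beta_z\prod_{r\in R}\alpha_r\ \Big|\ \sigma_A\Big]=\gamma^{|R|}-\frac{\gamma^{|R|}}{\rho}\,\mathbb E[\eta]\prod_{r\in R}\mathbb E[\gamma s_r+1]=0 .$$
Finally, every $w_{T',\emptyset}(\sigma_{A'}\mid\sigma_{B'})$ is a polynomial in $\gamma$ with leading coefficient $p(\sigma_{A'}\mid\mathrm{do}(\sigma_{B'}))>0$. Choosing $\gamma$ outside the finitely many roots of these polynomials makes the weighting nondegenerate. ∎

### A.3 Proof of Theorem 4

*Constructing the models.* Take the product of the weightings of Lemma 11 over all $(A,B)$ for which $\mathcal M_1$ and $\mathcal M_2$ agree on $p(x_A\mid\mathrm{do}(x_B))$, and over all harmful patterns of each such pair. The product is nondegenerate, and its function $w_{T,N}(\sigma_A\mid\sigma_B)$ vanishes in each of these cases.

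Add a blank value $*$ to each $\mathcal X_v$. Extend $F_v^d$ by setting it to zero if some parent is blank, and otherwise by
$$F_v^d(*,x_{\mathrm{pa}(v)})=-\sum_{x_v\neq*}F_v^d(x_v,x_{\mathrm{pa}(v)}).$$
Let $L_v(x_v)=1$ for $x_v\ne*$, and choose $L_v(*)$ so that $L_v$ sums to zero.

In $\mathcal M_d'$, the variable at $v$ is a pair $(\sigma_v,x_v)$. The first component follows the product weighting. The signs of Lemma 10 are independent of the weighting. The second component is drawn with probabilities
$$\mathbf 1\{x_v=*\}+\delta\,\beta_vL_v(x_v)+\varepsilon\,\alpha_vF_v^d(x_v,x_{\mathrm{pa}(v)}).\tag{3}$$
These numbers sum to one. They are strictly positive when $\delta>0$ and $|\varepsilon|/\delta$ are both small. Hence both models are regular for all $(\varepsilon,\delta)$ in a nonempty open set.

For any disjoint $A$ and $B$, expanding the product of (3) over $v\notin B$ gives
$$p_d'(\sigma_A,x_A\mid\mathrm{do}(\sigma_B,x_B))=\sum_{(T,N)}\varepsilon^{|T|}\delta^{|N|}\,w_{T,N}(\sigma_A\mid\sigma_B)\,\Theta^d_{T,N}(x_A,x_B),\tag{4}$$
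where the sum is over all patterns and
$$\Theta^d_{T,N}=\sum_{x_O}\mathbb E\Big[\prod_{v\in T}F^d_v\Big]\prod_{v\in N}L_v(x_v)\prod_{v\notin B\cup T\cup N}\mathbf 1\{x_v=*\}.$$
Only closed patterns contribute. Indeed, a parent of $T$ outside $T\cup N\cup B$ must be blank, which makes one factor $F_v^d$ zero. If $v\in T\cap O$ has no child in $T$, then $x_v$ occurs only in $F_v^d$, which sums to zero.

*Proof of (a).* Let the original models agree on $p(x_A\mid\mathrm{do}(x_B))$. Harmful patterns have weight zero in (4), so consider a closed pattern that is not harmful. Put $S=T\cap A$. All parents of $T$ in $O$ belong to $T$. Therefore $\Theta^d_{T,N}$ is a factor not depending on $d$ times
$$\sum_{x_{T\cap O}}\mathbb E\prod_{v\in T}F_v^d .\tag{5}$$
Only non-blank values contribute to this sum, because every member of $T\cap O$ has a child in $T$. If a parent of $T$ in $A\cup B$ is blank, then (5) is zero. Otherwise, let $S_*$ be the set of blank members of $S$. By (2) and the definition of $F_v^d(*,\cdot)$, expression (5) equals
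$$(-1)^{|S_*|}\sum_{x_{S_*}}\sum_{x_{T\cap O}}Q_d[T]=(-1)^{|S_*|}\sum_{x_{S_*}}q_d(S),\tag{6}$$
with all sums over non-blank values. For the last equality, start from $q_d(S)=\sum_{x_O}Q_d[S\cup O]$. The members of $O\setminus T$ have no children in $T$, so (F2) removes them in reverse topological order.

The pattern is not harmful, so (6) does not depend on $d$. Neither, then, does (4). This proves (a) for all admissible $(\varepsilon,\delta)$.

*Proof of (b).* Regard (4) as a polynomial in $(\varepsilon,\delta)$, and evaluate it at $\delta=0$ and at non-blank $x_A,x_B$. A contributing pattern has $N=\emptyset$ and $A\subseteq T$. Closedness then forces $T$ to consist of $A$ and its ancestors in $\mathcal H-B$ that lie in $W$. The computation leading to (6) shows that the value of (4) is
$$\varepsilon^{|T|}\,w_{T,\emptyset}(\sigma_A\mid\sigma_B)\,p_d(x_A\mid\mathrm{do}(x_B)),\tag{7}$$
and the weight is nonzero.

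Suppose that the original models disagree on $p(x_A\mid\mathrm{do}(x_B),x_C)$ at some values. Fix these values and any values of $\sigma$. Write $P_d(E)$ for the polynomial (4) with measured set $E$. By (7),
$$P_1(A\cup C)\,P_2(C)-P_2(A\cup C)\,P_1(C)$$
is a nonzero multiple of a power of $\varepsilon$ at $\delta=0$. It is therefore not the zero polynomial. There are finitely many triples $(A,B,C)$, so some point of the admissible open set avoids the zeros of all these polynomials. At that point (b) holds. ∎

### A.4 Proof of Theorem 3

By symmetry, it suffices to transfer non-identifiability from $\mathcal G_1$ to $\mathcal G_2$. Theorem 4 gives two regular models for $\mathcal H$ that agree on $\mathcal I$ and disagree on the query. We reproduce each of them by a positive model for $\mathcal G_2$.

Fix a witnessing path in $\mathcal G_2$ for each edge of the projection. The top of the path of a bidirected edge receives the corresponding vector of fair signs as a coordinate. Every other interior vertex has one coordinate for each path through it. This coordinate copies the value at the preceding vertex of the path with probability $1-\theta$ and is otherwise uniform.

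Each $v\in W$ now receives the arguments of its mechanism $k_v$ through its own independent channel. The transition matrix $\Lambda_{v,\theta}$ of this channel tends to the identity as $\theta\to0$. Give $v$ the mechanism $\Lambda_{v,\theta}^{-1}k_v$, where rows are indexed by arguments. Its rows sum to one, and it is strictly positive for small $\theta$ because $k_v$ is. Channel and mechanism together act as $k_v$.

All interventional distributions on $W$ are thus unchanged. All mechanisms are strictly positive, and the two resulting models have the same state spaces. ∎

## Appendix B. Proofs for Section 4

### B.1 Two Tools

**Proof of Lemma 5.** Finner (1992) proves the following. If $g_1,\dots,g_k$ are nonnegative functions of independent random variables, and each variable is an argument of at most $r$ of the functions, then $\mathbb E\prod_ig_i^{1/r}\le\prod_i(\mathbb Eg_i)^{1/r}$.

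Take $g_i=q(S_i)/p(S_i)$, viewed as a function of $\mathbf U$, and let $g=\prod_ig_i^{1/r}$. Then $\mathbb E_p\,g\le1$. By Jensen's inequality,
$$\frac1r\sum_iD\big(q(s_i)\,\|\,p(s_i)\big)-D\big(q(\mathbf s)\,\|\,p(\mathbf s)\big)=\mathbb E_q\log\frac{g\,p(\mathbf S)}{q(\mathbf S)}\le\log\mathbb E_p\,g\le0 .\qquad∎$$

The next lemma is a local form of the classical fact that consistent margins have a signed extension (Kellerer, 1964).

**Lemma 12.** *Let $p_0$ be a positive distribution on a finite product space. Let $q_1,\dots,q_m$ be distributions on subsets of the coordinates, any two of which have the same margin on their common coordinates. If each $q_i$ is close enough to the corresponding margin of $p_0$, then some positive distribution has all the $q_i$ as margins. The required closeness depends only on the space and on a lower bound for $p_0$.*

**Proof.** Identify each coordinate space with a cyclic group. Prescribing a margin is the same as prescribing the Fourier coefficients at the characters that involve only its coordinates. The prescriptions agree where they overlap. Keep the coefficients of $p_0$ at all other characters. The inverse transform is real, sums to one and has the required margins. Its distance from $p_0$ is at most a constant, depending only on the space, times the largest distance between a $q_i$ and the corresponding margin of $p_0$. ∎

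### B.2 Proof of Theorem 6

*(a)* Let $p$ come from a positive model for $\mathcal G_{\rm pair}$. For positive $q_1,q_2$, put $D_j=D(q_j\,\|\,p(s_j))$ and
$$q(s_1,s_2,z_1,z_2)=q_1(s_1)\,q_2(s_2)\,p(z_1,z_2\mid s_1,s_2).$$
Since $S_1$ and $S_2$ are independent under $p$, the relative entropy of $q$ with respect to $p(s_1,s_2,z_1,z_2)$ is $D_1+D_2$. Lemma 5 applies to these four variables with $r=2$ and gives
$$\sum_{j=1}^2D\big(q(z_j)\,\|\,p(z_j)\big)\le D_1+D_2 .$$

Applied in turn, the kernels $p(r_j\mid z_j)$ and $p(s_j\mid r_j)$ map $q(z_j)$ to $q_j'$ and map $p(z_j)$ to $p(s_j)$. Let $c>0$ be the smallest entry of the two tables $p(s_j\mid r_j)$. Each of these kernels is a mixture that gives weight $c$ to the kernel with uniform output. Convexity of relative entropy and the data processing inequality give
$$D\big(q_j'\,\|\,p(s_j)\big)\le(1-c)\,D\big(q(z_j)\,\|\,p(z_j)\big).$$
Each application of $\Psi$ thus multiplies $D_1+D_2$ by at most $1-c$, and $q_1^{(m)}\to p(s_1)$. The claim follows from the adjustment formula $p(y\mid\mathrm{do}(x))=\sum_{s_1}p(y\mid x,s_1)p(s_1)$.

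*(b)* We construct two models, indexed by $t=\tau$ and $t=-\tau$ for a small $\tau>0$. The two hidden confounders are independent with distribution $\pi_t(s)=(1+ts)/3$ on $\{-1,0,1\}$, and $S_1,S_2$ copy them. Define
$$G_1=2S_1+S_2,\qquad G_2=S_1+2S_2 .$$
Let $\nu$ be the common distribution of $G_1$ and $G_2$ at $t=0$, which is positive on $\{-3,\dots,3\}$. With $\alpha=(6/7)^{1/4}$, define the kernel
$$\Lambda(z\mid g)=\alpha\,\mathbf 1\{z=g\}+(1-\alpha)\,\nu(z).$$
Draw $Z_j$ from $\Lambda(\cdot\mid G_j)$, independently for $j=1,2$. This is possible in $\mathcal G_{\rm triple}$ because $Z_j$ is a child of both confounders. The input $p(z_1,z_2\mid s_1,s_2)$ does not depend on $t$.

We next define the mechanism of $R_j$. Let $p_0(s,z,r)$ be the positive distribution of $(S_j,Z_j,R_j)$ obtained at $t=0$ by drawing $R_j$ from $\Lambda(\cdot\mid Z_j)$. Put $f(g)=\mathbb E_0[S_1+S_2\mid G_j=g]$ and $e(g)=\mathbb E_0[S_1S_2\mid G_j=g]$. The function $f$ is odd and $e$ is even, with these values:

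| $g$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $f(g)$ | $0$ | $1/2$ | $1$ | $2$ |
| $e(g)$ | $0$ | $-1/2$ | $0$ | $1$ |

At $t=0$ and given $S_j=s$, the variable $G_j$ is uniform on $\{2s-1,2s,2s+1\}$. Hence
$$\mathbb E_0[f(G_j)\mid S_j=s]=\tfrac76\,s,\qquad\mathbb E_0[e(G_j)\mid S_j=s]=\tfrac16(3s^2-2).$$
For general $t$, the distribution of $G_j$ is $\nu\,(1+tf+t^2e)$. Two applications of $\Lambda$ turn it into $\nu_t=\nu\,(1+\alpha^2(tf+t^2e))$. Also,
$$p_0(s\mid r)=\alpha^2p_0(S_j=s\mid G_j=r)+(1-\alpha^2)/3 .$$
Since $f$ and $e$ have mean zero under $\nu$,
$$\sum_r\nu_t(r)\,p_0(s\mid r)=\frac13\Big(1+\alpha^4\,\mathbb E_0[tf(G_j)+t^2e(G_j)\mid S_j=s]\Big)=\pi_t(s)+\frac{t^2(3s^2-2)}{21}.$$
Define $K(s\mid r)=p_0(s\mid r)-\tau^2(3s^2-2)/21$. For small $\tau$ this is a positive kernel, and it maps $\nu_t$ to $\pi_t$ for both $t=\tau$ and $t=-\tau$.

For each of these two values, consider the three distributions
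$$p_t(s,z),\qquad p_t(z)\,\Lambda(r\mid z),\qquad\nu_t(r)\,K(s\mid r),$$
where the first is the distribution of $(S_j,Z_j)$ constructed above. They agree on their common variables and tend to the margins of $p_0$ as $\tau\to0$. By Lemma 12, they are the margins of a positive distribution $p_t(s,z,r)$. Use $p_t(r\mid s,z)$ as the mechanism of $R_j$. Both models then have $p(r_j\mid z_j)=\Lambda$ and $p(s_j\mid r_j)=K$.

Finally, let $X$ be uniform on $\{0,1\}$ and let $Y$ be binary with $p(Y=1\mid x,s_1)=(2+xs_1)/4$. The models are positive and agree on $\mathcal I^*$. Their average treatment effects are $\mathbb E_t[S_1]/4=\pm\tau/6$. ∎

### B.3 Proof of Theorem 8

*Sufficiency.* In (a), the two graphs have the same projection on $\mathbf V$, so Theorem 3 applies. In (b), each hidden variable of one structure can be made a component of a hidden variable of the other. The two graphs therefore generate the same interventional distributions.

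*Necessity in (a).* Suppose that $\mathcal K$ covers $\{X,Y\}$ and $\mathcal L$ does not. Let $\mathcal G$ have the single edge $X\to Y$ and no confounders, and take the input $p(x,y)$. In $\mathcal G+\mathcal L$ we have $p(y\mid\mathrm{do}(x))=p(y\mid x)$. In $\mathcal G+\mathcal K$, let $X=U$ for a shared fair sign $U$, and compare $Y=U\eta$ with $Y=X\eta$, where $\eta$ is a noise sign with mean $1/2$. With all other variables independent fair signs, these positive models agree on the input and disagree on the effect.

*Necessity in (b).* Suppose that $\mathcal K$ covers $\{W_1,\dots,W_k\}$, where $k\ge2$, and that $\mathcal L$ does not. Choose an odd $n$ such that $c=\mathbb E|\xi_1+\dots+\xi_n|>72$ for independent fair signs $\xi_j$. Then choose $m$ such that
$$n\,(1-1/k)^{m-1}<1.\tag{8}$$
The graph $\mathcal G$ has no confounders and no edges within $\mathbf W$. It has the following further variables:

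- layers $\mathbf Z_l=(Z_{l,1},\dots,Z_{l,k})$ for $l=1,\dots,m$, where $Z_{l,i}$ has the parent $W_i$;
- variables $\mathbf S=(S_1,\dots,S_n)$ without parents in $\mathbf V$;
- $R_0$ with parents $\mathbf S$ and $\mathbf Z_1$, and $R_j$ with parents $S_j$ and $Z_{m,1}$ for $j=1,\dots,n$;
- $X$ and $Y$, with $S_1\to X\to Y$ and $S_1\to Y$.

The inputs are $p(x,y\mid s_1)$ and
$$p(r_0\mid\mathbf s),\quad p(\mathbf z_1\mid r_0),\quad p(\mathbf z_{l+1}\mid z_{l,i}),\quad p(r_j\mid z_{m,1}),\quad p(s_j\mid r_j),\tag{9}$$
for all $1\le l<m$, $1\le i\le k$ and $1\le j\le n$.

*Identifiability in $\mathcal G+\mathcal L$.* Let two positive models agree on the inputs, and put $h(\mathbf A)=D(p_2(\mathbf a)\,\|\,p_1(\mathbf a))$. If $p(\mathbf a\mid\mathbf c)$ is an input, the chain rule gives $h(\mathbf A)\le h(\mathbf A\cup\mathbf C)=h(\mathbf C)$. No hidden variable is an ancestor of more than $k-1$ members of a layer. By Lemma 5,
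$$h(\mathbf Z_{l+1})\le\frac1k\sum_{i=1}^kh(Z_{l,i})\le\Big(1-\frac1k\Big)h(\mathbf Z_l).$$
We also have $h(S_j)\le h(R_j)\le h(Z_{m,1})\le h(\mathbf Z_m)$ and $h(\mathbf Z_1)\le h(R_0)\le h(\mathbf S)$. The $S_j$ are independent in both models, so
$$h(\mathbf S)=\sum_{j=1}^nh(S_j)\le n\,(1-1/k)^{m-1}\,h(\mathbf S).$$
By (8), $h(\mathbf S)=0$. The models agree on $p(s_1)$, and adjustment for $S_1$ shows that they agree on the effect.

*A first distribution for $\mathcal G+\mathcal K$.* All variables $S_j,Z_{l,i},R_j$ take the values $\pm1$. Under $p_0$, let $Z_{l,i}=\xi\,\eta_{l,i}$, where $\xi$ is a fair sign and the $\eta_{l,i}$ are independent signs with mean $\alpha$. Choose $\alpha\in(0,1)$ so that
$$\theta=\alpha^{2(m-1)}\,\frac{1+(k-1)\alpha^2}{k}\ge\frac12 .$$
Let the $S_j$ be independent fair signs, independent of the layers. Given their parents, let $R_0$ and $R_j$ have the means
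$$\frac{\mathrm{maj}(\mathbf S)+\bar Z_1}{3}\qquad\text{and}\qquad\beta\,(S_j+Z_{m,1}),$$
where $\mathrm{maj}$ is the majority sign and $\bar Z_1$ is the average of the first layer.

Let $\mu(t)$ be the mean of the majority of $n$ independent signs with mean $t$. It is a polynomial with $\mu(0)=0$ and $\mu'(0)=c$. For small $t>0$, set
$$\beta=\sqrt{9t/(\theta\mu(t))}.$$
As $t\to0$, $\beta$ tends to $\sqrt{9/(\theta c)}<1/2$. Thus $p_0$ is well defined and bounded away from zero for small $t$.

*A second distribution with the same inputs.* Let $q(\mathbf s)$ make the $S_j$ independent with mean $t$. Propagate $q$ through the kernels (9) of $p_0$ in the order listed.

1. $R_0$ obtains the mean $\mu(t)/3$.
2. Since $p_0(\mathbf z_1\mid r_0)=p_0(\mathbf z_1)(1+r_0\bar z_1/3)$, the first layer obtains the distribution $p_0(\mathbf z_1)(1+\mu(t)\bar z_1/9)$. Each of its members has the mean $\mu(t)(1+(k-1)\alpha^2)/(9k)$.
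3. The kernel $p_0(\mathbf z_{l+1}\mid z_{l,i})$ is the same for all $i$, and it multiplies means by $\alpha^2$. By induction, all members of a layer have the same distribution, and the distribution of the next layer does not depend on $i$. The mean in layer $m$ is $\theta\mu(t)/9$.
4. The kernels $p_0(r_j\mid z_{m,1})$ and $p_0(s_j\mid r_j)$ each multiply the mean by $\beta$. The mean returned to $S_j$ is $\beta^2\theta\mu(t)/9=t$.

Thus, for each input $p(\mathbf a\mid\mathbf c)$ in (9), the table $q(\mathbf c)\,p_0(\mathbf a\mid\mathbf c)$ has the margins $q(\mathbf c)$ and $q(\mathbf a)$. All these tables differ from the margins of $p_0$ by $O(t)$. For small $t$, we apply Lemma 12 three times.

First, apply it to $q(\mathbf z_1)$ and the tables on $\{Z_{l,i}\}\cup\mathbf Z_{l+1}$. Any two of these are disjoint or meet in one variable or one layer, where they agree. We obtain a positive joint distribution $q(\mathbf z)$ of all layers, which we take to be independent of $\mathbf S$.

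Second, apply it to $q(\mathbf s)q(\mathbf z_1)$ and the tables on $(\mathbf S,R_0)$ and $(R_0,\mathbf Z_1)$. The resulting conditional distribution of $R_0$ given $(\mathbf S,\mathbf Z_1)$ is the mechanism of $R_0$.

Third, for each $j$, apply it to $q(s_j)q(z_{m,1})$ and the tables on $(Z_{m,1},R_j)$ and $(R_j,S_j)$. This gives the mechanism of $R_j$. The completed distribution $q$ has the same conditionals (9) as $p_0$.

*Realizing both distributions.* It remains to generate $p_0(\mathbf z)$ and $q(\mathbf z)$ in $\mathcal G+\mathcal K$. Let the common hidden parent $U$ of $W_1,\dots,W_k$ be an $m\times k$ array of signs. Let $W_i$ copy column $i$ of $U$, and let $Z_{l,i}$ copy entry $l$ of $W_i$. Each copied sign is flipped independently with a small probability. The channel from $U$ to the layers is then close to the identity, so each of the two positive distributions is the image of a positive distribution of $U$.

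Let the other members of $\mathbf W$ be independent fair signs, and define $X$ and $Y$ as in the proof of Theorem 6(b). Both models are positive and agree on the inputs. Their values of $p(Y=1\mid\mathrm{do}(X=1))$ are $1/2$ and $1/2+t/4$. ∎

## Appendix C. Proof for Section 5

**Proof of Theorem 9.** Assume (ii). If a query is identifiable from $(\mathcal G-\mathbf Z,\mathcal I[\mathbf W])$, then Theorem 3 makes it identifiable from $(\mathcal G,\mathcal I[\mathbf W])$, and hence from $(\mathcal G,\mathcal I)$. If it is not, take two models that show this, and add the members of $\mathbf Z$ as independent fair signs that all other variables ignore. The extended models are positive, agree on $\mathcal I$ and disagree on the query. This proves (i).

Assume that (ii) fails. The projection of $\mathcal G-\mathbf Z$ is a subgraph of that of $\mathcal G$, so some edge is lost. We use inputs on $\mathbf W$ only, which pruning does not change. By Theorem 3, we may work in the two semi-Markovian graphs. Below, $\eta$ and $\eta'$ are independent signs with mean $1/2$, and all variables not otherwise specified are independent fair signs.

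Suppose that $V_1\to V_2$ is lost. Take the input $p(v_2\mid\mathrm{do}(\mathbf w\setminus\{v_1,v_2\}))$ and the query $Q[\{V_2\}]$. Without the edge they are equal. With the edge, the models $V_2=V_1\eta$ and $V_2=-V_1\eta$ agree on the input and disagree on the query.

Suppose that $V_1\leftrightarrow V_2$ is lost. Take the inputs $Q[\{V_1\}]$ and $Q[\{V_2\}]$ and the query $Q[\{V_1,V_2\}]$. Without the edge, the query is the product of the inputs by (F3). With the edge, let $U$ be a shared fair sign and let $V_1=U\eta$. The models $V_2=U\eta'$ and $V_2=-U\eta'$ agree on the inputs and disagree on the query.

In both cases (i) fails. ∎
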